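\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\range}{\operatorname{range}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title{Exact LMIs for Local Exponential Stabilization of Bilinear Neural Feedback Loops with Small Controls}
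\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies local exponential stabilization of discrete-time bilinear systems whose input also enters through well-posed implicit neural networks, such as multilayer perceptrons. The linear matrix inequalities (LMIs) available for this task are only sufficient. We give LMIs that are necessary and sufficient, and that determine the best decay rate, for controllers that are linearly bounded at the equilibrium. For piecewise analytic activations, such as ReLU and tanh, the same holds for controllers that are merely continuous at the equilibrium. The LMIs are written in terms of finitely many directions, whose extraction from the networks is NP-hard in general. Their size is polynomial in the state dimension and independent of the size of the networks. Every solution yields an explicit, possibly discontinuous, static feedback. Its region of attraction can be extended to all states that can be steered to the equilibrium through the interior of the constraint set. With no restriction on the controller, stabilizability is undecidable in general.
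\end{abstract}

\section{Introduction}

Learned models of nonlinear control systems are often affine in a lifted state and depend on the input through a neural network, as in the Koopman control family~\cite{haseli}. Such models are known as bilinear neural feedback loops (NFLs). Controllers for them can be designed with linear matrix inequalities (LMIs). When these LMIs are infeasible, however, the designer cannot tell whether the system or the method is at fault. When they are feasible, the certified decay rate and region of attraction may be far from the best ones. The goal of this paper is a convex design that removes this ambiguity.

\emph{Literature Review:} Our starting point is the work of Shah and Cort\'es~\cite{shah}, which extends the gain-scheduled design for bilinear systems in~\cite{strasser23} to bilinear NFLs. Their main result~\cite[Thm.~4.5]{shah} gives sufficient LMIs for exponential stabilization on an ellipsoid when the activation has slopes in $[\alpha,\beta]$ with $\alpha\beta<0$, and a remark treats $\alpha=0$. These LMIs grow with the number of neurons. They must also certify the system whose activation is replaced by zero, so they fail even for $z^+=2z+\tanh(u)$. Sum-of-squares designs~\cite{strasser24,xie} give sufficient conditions for input-affine bilinear models with bounded residuals. The work~\cite{calafiore} certifies implicit neural controllers for linear plants, and~\cite{ledesma} verifies learned control Lyapunov functions outside a neighborhood of the equilibrium. General converse theorems~\cite{kellett} do not provide a finite test.

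Exact tests are known for linear systems with one-sided inputs. The eigenvector criterion is due to Brammer~\cite{brammer} and, in discrete time, to Evans and Murthy~\cite{evans}. See~\cite{eising} for convex processes and~\cite{smirnov} for stabilization through conic first-order approximations in continuous time. The result closest to ours is that of Joseph~\cite{joseph}: if the state matrix is invertible, controllability with nonnegative inputs is retained when only one input channel is active at a time. This contains the linear, open-loop version of the spectral condition used below, which we do not claim as new. We also borrow periodic Lyapunov inequalities~\cite{bittanti}, periodically invariant ellipsoids~\cite{lee}, min-type Lyapunov functions~\cite{geromel}, and backward reachable sets~\cite{blanchini}. We are not aware of earlier necessary and sufficient synthesis LMIs for bilinear NFLs.

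\emph{Statement of Contributions:} We consider bilinear NFLs with $l$ states, well-posed networks, arbitrary finite slope bounds, and polyhedral input constraints. We treat three classes of controllers: linearly bounded ones; those continuous at the equilibrium, if the activation is piecewise analytic; and all controllers, if in addition the inputs are bounded and all equilibrium inputs give the same state matrix. Our first contribution reduces the networks, for each class, to at most $2l$ directions that determine the best decay rate. This covers systems whose linearization does not exist or is not stabilizable. Our second and main contribution is one system of LMIs in these directions, with $O(l\log l)$ blocks of order at most $2l$, that is feasible if and only if some controller of the class beats a prescribed rate. No hierarchy or horizon is involved. Each solution gives an explicit static feedback that is robust to small disturbances. Our third contribution extends this feedback to all states that can be steered to the equilibrium through the interior of the state constraint set. Hence, for well-posed networks, the design succeeds whenever that of~\cite{shah} does, and it covers the ellipsoid obtained there. It also succeeds on systems that no continuous static feedback stabilizes exponentially. Lastly, we show that finding the directions is NP-hard and that the unrestricted problem is undecidable.

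\section{Preliminaries}

We collect\footnote{We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\B$ for the closed unit ball, and $\inte$ for the interior. The relations $\succ$ and $\succeq$ order symmetric matrices, and $\star$ is a block determined by symmetry. A left eigenvector of $A$ is a complex vector $y\ne0$ with $y^TA=\lambda y^T$. Polyhedra are closed, and cones need not be convex. A set positively spans $\R^n$ if every vector is a nonnegative combination of its elements or, equivalently, if no nonzero linear functional is nonnegative on it.} here the facts on neural networks, cones, and polynomials that the design requires.

\subsection{Implicit Neural Networks}

An \emph{activation} is a function $\xi:\R\to\R$ that has one-sided derivatives $\xi'_\pm$ at every point and whose difference quotients lie in a bounded interval $[\alpha,\beta]$. It is \emph{piecewise analytic} (resp.\ \emph{piecewise linear}) if, on each side of every point, it locally agrees with a function that is analytic (resp.\ affine) around that point. ReLU, leaky ReLU, tanh, sigmoid, softplus, ELU, and GELU are all piecewise analytic.

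The output of an implicit neural network~\cite{elghaoui} is an affine function of its input $u$ and of the solution $s$ of
\[
s=\xi(Fs+Gu+b_x),
\]
where $\xi$ acts on each entry. We call the network \emph{well-posed} if $I-\Delta F$ is invertible for every diagonal $\Delta$ with diagonal entries in $[\alpha,\beta]$. We then let $c_F$ be the maximum of $\|(I-\Delta F)^{-1}\|$ over these $\Delta$. Every multilayer perceptron (MLP) is well-posed, because its matrix $F$ is strictly triangular.

\begin{lemma}[Solvability of the Implicit Equation]\label{le:wp}
Consider a well-posed network. Let $\chi$ act entrywise, each entry having difference quotients in $[\alpha,\beta]$. For every vector $h$, the map $T(s)=s-\chi(Fs+h)$ is bijective and
\[
\|s-s'\|\le c_F\|T(s)-T(s')\|.
\]
In particular, the zero of $T$ is a Lipschitz function of $h$.
\end{lemma}
\begin{proof}
We have $T(s)-T(s')=(I-\Delta F)(s-s')$ for some $\Delta$ as above, which gives the bound. Thus $T$ is injective and has closed range. The range is open by invariance of domain, so $T$ is onto. The last claim follows from the bound because $\chi$ is Lipschitz.
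\end{proof}

\subsection{Cones, Polynomials, and Curves}

We use four classical results.
\begin{itemize}
\item[(F1)] A set that positively spans $\R^n$ has a subset of at most $2n$ elements that also does~\cite{davis}.
\item[(F2)] Let a closed convex cone other than $\{0\}$ contain no line. An invertible linear map that sends the cone into itself has an eigenvector in it, with positive eigenvalue. This is the Perron--Frobenius theorem for cones~\cite[Ch.~1]{berman}, applied on the span of the cone.
\item[(F3)] If a real polynomial $\pi$ is positive on $[0,\infty)$, then all coefficients of $(1+\mu)^j\pi(\mu)$ are positive for large $j$. This is P\'olya's theorem~\cite[Thm.~56]{hlp} for binary forms.
\item[(F4)] If $x$ is in the closure of a semianalytic set $\mathcal S$, there is a continuous curve $c$ on $[0,1]$ with $c(0)=x$ and $c((0,1])\subseteq\mathcal S$~\cite{dries}. Here, a set is semianalytic if it is described near every point of the space by a finite Boolean combination of analytic equations and inequalities.
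\end{itemize}

\section{Problem Formulation}\label{sec:problem}

We study the bilinear NFL introduced in~\cite{shah},
\begin{equation}\label{eq:nfl}
z^+=A_0z+B_0u+\tilde D(z\otimes u)+\phi(u)+\Psi(u)z,
\end{equation}
with $z\in\R^l$ and $u\in\R^m$. Throughout, $\phi$ and $\Psi$ are given well-posed networks with a common activation $\xi$. We stack them into one network and move the target equilibrium $(z_*,u_*)$ to the origin. Since~\eqref{eq:nfl} is affine in $z$, it becomes
\begin{equation}\label{eq:sys}
z^+=f(z,u)=\Ac(u)z+b(u),
\end{equation}
where $\Ac(u)$ is affine in $(s(u),u)$ and
\begin{equation}\label{eq:b}
\begin{aligned}
b(u)&=Ju+Hs(u),\\
s(u)&=\xi(h+Fs(u)+Gu)-\xi(h).
\end{aligned}
\end{equation}
Here, $J$ and $H$ are constant matrices and $h$ lists the preactivations at the equilibrium. By Lemma~\ref{le:wp}, the maps $s$, $\Ac$, $b$ are Lipschitz, with $s(0)=0$ and $b(0)=0$. We set $A=\Ac(0)$.

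The state must stay in a compact convex set $\Zc$ with $0\in\inte\Zc$. The input belongs to a polyhedron $\Uc$ that contains the origin, possibly on its boundary. In~\cite{shah}, $\Zc$ is an ellipsoid and $\Uc=\R^m$.

A \emph{controller} is any rule that assigns an input sequence $u_t(z_0)\in\Uc$, $t\ge0$, to each initial state $z_0$ near the origin. This includes static, time-varying, and dynamic feedback. A controller \emph{achieves the rate} $\rho\in(0,1)$ if there is $M\ge1$ such that $\|z_t\|\le M\rho^t\|z_0\|$ for all $t\ge0$ and all small $z_0$. We work with any one of the following classes, always under the assumptions listed with it.
\begin{itemize}
\item[(C1)] Controllers with $u_t(z_0)=O(\|z_0\|)$ as $z_0\to0$, for each fixed $t$. No further assumption is made.
\item[(C2)] Controllers with $u_t(z_0)\to0$ as $z_0\to0$, for each fixed $t$. We assume that $\xi$ is piecewise analytic.
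\item[(C3)] All controllers. We assume that $\xi$ is piecewise analytic, $\Uc$ is bounded, and $\Ac(u)=A$ for every $u\in\Uc$ with $b(u)=0$.
\end{itemize}
A static feedback $k$ with $k(0)=0$ that achieves some rate is in (C1) if $k(z)=O(\|z\|)$, and in (C2) if it is continuous at the origin. The last assumption in (C3) holds, for instance, if the equilibrium input is unique or if $\Ac$ is constant.

\textbf{Problem:} Given $\rho\in(0,1)$, decide whether some controller of the class achieves a rate smaller than $\rho$. If so, construct a static feedback with rate $\rho$ that keeps the state in $\Zc$ and attracts as many initial states as possible.

The difficulty is that $b$ may have a kink or a degenerate derivative at the origin. Small inputs then move the state only within a cone, which may be one-sided and nonconvex. Our strategy is to apply finitely many directions of this cone in turn. To each we add a positive offset, proportional to the size of the state, which leaves room for linear corrections of either sign. The offsets are chosen so that their effect on the modes of modulus at least $\rho$ cancels over a period.

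\section{Controller Design}

Section~\ref{sec:first} identifies the cone of available directions, and Section~\ref{sec:dir} reduces it to a short list. Section~\ref{sec:syn} presents the LMIs and the feedback, and Section~\ref{sec:roa} enlarges the region of attraction. Section~\ref{sec:ex} gives examples and hardness results.

\subsection{First-Order Reformulation}\label{sec:first}

Define an entrywise map $\chi$ by $\chi_j(x)=\xi'_+(h_j)x$ for $x\ge0$ and $\chi_j(x)=\xi'_-(h_j)x$ for $x\le0$. By Lemma~\ref{le:wp}, the equations
\begin{equation}\label{eq:g}
\hat s(v)=\chi(F\hat s(v)+Gv),\qquad g(v)=Jv+H\hat s(v)
\end{equation}
define a Lipschitz, positively homogeneous map $g$. Let $\mathcal I=\{j\mid\xi'_+(h_j)\ne\xi'_-(h_j)\}$ be the set of neurons at a kink, and let $\Tc$ be the polyhedral cone generated by $\Uc$. For $\varsigma\in\{\pm1\}^{\mathcal I}$, let $\Delta_\varsigma$ be diagonal, with $j$th entry $\xi'_-(h_j)$ if $j\in\mathcal I$ and $\varsigma_j=-1$, and $\xi'_+(h_j)$ otherwise. Set
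\begin{align*}
G_\varsigma&=(I-\Delta_\varsigma F)^{-1}\Delta_\varsigma G,\\
\Vc_\varsigma&=\{v\in\Tc\mid\varsigma_j(FG_\varsigma v+Gv)_j\ge0\ \ \forall j\in\mathcal I\}.
\end{align*}

\begin{lemma}[First-Order Network]\label{le:g}
We have $b(u)=g(u)+o(\|u\|)$, and $b=g$ near the origin if $\xi$ is piecewise linear. The polyhedral cones $\Vc_\varsigma$ cover $\Tc$, and $g(v)=(J+HG_\varsigma)v$ on $\Vc_\varsigma$.
\end{lemma}
\begin{proof}
Note that $\xi(h+x)-\xi(h)=\chi(x)+o(\|x\|)$ and $s(u)=O(\|u\|)$. Hence $s(u)-\chi(Fs(u)+Gu)=o(\|u\|)$, and Lemma~\ref{le:wp} gives $s(u)-\hat s(u)=o(\|u\|)$. For piecewise linear $\xi$, these remainders vanish near the origin. If $v\in\Vc_\varsigma$, then $G_\varsigma v$ solves the implicit equation in~\eqref{eq:g} and so equals $\hat s(v)$. Finally, given $v\in\Tc$, choose $\varsigma$ to match the signs of $F\hat s(v)+Gv$. Then $\hat s(v)=G_\varsigma v$ and $v\in\Vc_\varsigma$.
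\end{proof}

We attach to each class a \emph{direction cone} $\Dc$. For (C1), let $\Dc=g(\Tc)$. For (C2) and (C3), let $\Dc$ consist of all limits
\[
\lim_{j\to\infty}b(u^j)/\tau_j,\qquad u^j\in\Uc,\quad u^j\to u^\circ\in\Nc,\quad\tau_j\downarrow0,
\]
where $\Nc=\{0\}$ for (C2) and $\Nc=\{u\in\Uc\mid b(u)=0\}$ for (C3). In both cases $\Ac=A$ on $\Nc$. By Lemma~\ref{le:g}, $g(\Tc)$ is a finite union of polyhedral cones and hence closed. Therefore, for piecewise linear $\xi$, the cone for (C2) is again $g(\Tc)$.

The next result shows that each direction is available at all small amplitudes.

\begin{proposition}[Input Arcs]\label{pr:arc}
For every $d\in\Dc$, there are $\bar\tau>0$ and $\gamma:[0,\bar\tau]\to\Uc$ with $\gamma(0)=0$ and
\begin{equation}\label{eq:arc}
\Ac(\gamma(\tau))\to A,\qquad b(\gamma(\tau))/\tau\to d\qquad\text{as }\tau\downarrow0.
\end{equation}
Moreover, $\gamma(\tau)=O(\tau)$ for (C1) and $\gamma(\tau)\to0$ for (C2).
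\end{proposition}
\begin{proof}
If $d=g(v)$ with $v\in\Tc$, take $\gamma(\tau)=\tau v$ and use Lemma~\ref{le:g}. This settles (C1). For the other classes, let $\mathcal S$ be the set of all $(u,s,x,\tau)$ with
\begin{gather*}
u\in\Uc,\qquad s=\xi(h+Fs+Gu)-\xi(h),\\
Ju+Hs=\tau x,\qquad\tau>0.
\end{gather*}
This set is semianalytic because $\xi$ is piecewise analytic. Since $d\in\Dc$, its closure contains $(u^\circ,s(u^\circ),d,0)$ for some $u^\circ\in\Nc$. Take the curve given by (F4) at this point. Its last coordinate is continuous, starts at zero, and is positive afterwards. For small $\tau>0$, there is thus a first parameter value at which this coordinate equals $\tau$, and this value tends to zero with $\tau$. Let $\gamma(\tau)$ be the $u$-coordinate there, so that $b(\gamma(\tau))/\tau$ is the $x$-coordinate. Then $\gamma(\tau)\to u^\circ$ and~\eqref{eq:arc} holds. Set $\gamma(0)=0$.
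\end{proof}

\subsection{Direction Set Description}\label{sec:dir}

Following~\cite{brammer,evans}, we say that an eigenvalue $\lambda$ of $A$ is \emph{blocked} for a set $\mathcal S\subseteq\R^l$ if it has a left eigenvector $y$ such that
\begin{itemize}
\item[(a)] $y^Td=0$ for all $d\in\mathcal S$, or
\item[(b)] $\lambda>0$, $y$ is real, and $y^Td\ge0$ for all $d\in\mathcal S$.
\end{itemize}
Let $\rho_*$ be the largest modulus of an eigenvalue that is blocked for $\Dc$, with $\rho_*=0$ if there is none.

\begin{proposition}[Lower Bound on the Rate]\label{pr:nec}
If a controller of the class achieves the rate $\rho$, then $\rho\ge\rho_*$.
\end{proposition}
\begin{proof}
Fix $x_0\in\R^l$. For large $j$, let $z^j_t$ and $u^j_t$ be the states and inputs that start from $x_0/j$. For each $t$, we have $\|jz^j_t\|\le M\rho^t\|x_0\|$, and $u^j_t$ is bounded in $j$. Along a diagonal subsequence, $jz_t^j\to x_t$ and $u^j_t\to u^\circ_t$ for all $t$. For (C1), we can also arrange that $ju^j_t\to v_t\in\Tc$. Passing to the limit in~\eqref{eq:sys} gives $b(u_t^\circ)=0$, and $u^\circ_t=0$ for (C1) and (C2). In every class, therefore, $\Ac(u^\circ_t)=A$ and
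\[
j\,b(u^j_t)=jz^j_{t+1}-\Ac(u^j_t)\,jz^j_t\to x_{t+1}-Ax_t .
\]
This limit belongs to $\Dc$. For (C2) and (C3) this is the definition, and for (C1) the limit equals $g(v_t)$ by Lemma~\ref{le:g}.

Let $\lambda$ be blocked for $\Dc$, with eigenvector $y$. Choose $x_0$ with $y^Tx_0\ne0$, and with $y^Tx_0>0$ in case (b). Then $y^Tx_{t+1}=\lambda y^Tx_t$ in case (a) and $y^Tx_{t+1}\ge\lambda y^Tx_t$ in case (b). Thus
\[
|\lambda|^t|y^Tx_0|\le|y^Tx_t|\le M\rho^t\|y\|\|x_0\|
\]
for all $t$, and so $|\lambda|\le\rho$.
\end{proof}

A finite list of vectors of $\Dc$ is \emph{complete} if it has the same blocked eigenvalues as $\Dc$.

\begin{lemma}[Complete Lists]\label{le:list}
There is a complete list with at most $2l$ entries. If $\Dc=g(\Tc)$, the images under $g$ of the generators of the cones $\Vc_\varsigma$ form a complete list, from which one with at most $2l$ entries can be extracted.
\end{lemma}
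\begin{proof}
An eigenvalue that is blocked for $\Dc$ is blocked for each subset. Let $\lambda$ not be blocked for $\Dc$. Let the $n_\lambda$ rows of $Y$ be a basis of its left eigenspace, chosen real if $\lambda$ is real. If $\lambda>0$, then $Y\Dc$ positively spans $\R^{n_\lambda}$, and by (F1) so do the images of at most $2n_\lambda$ vectors of $\Dc$. Otherwise, $Y\Dc$ spans $\mathbb C^{n_\lambda}$, and so do the images of $n_\lambda$ vectors. In both cases $\lambda$ is not blocked for the chosen vectors. Since $\sum_\lambda n_\lambda\le l$, the first claim follows. If $\Dc=g(\Tc)$, Lemma~\ref{le:g} shows that each element of $\Dc$ is a nonnegative combination of the images of the generators. These images are therefore complete, and the same selection applies to them.
\end{proof}

The length of the list will be the period with which the directions are applied, and it must not resonate with $A$. We call $p\ge1$ \emph{admissible} if it is odd and distinct eigenvalues of $A$ have distinct $p$th powers.

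\begin{lemma}[Admissible Periods]\label{le:period}
Among any $l$ odd primes, at least one is admissible. If $p$ is admissible and $y$ is a left eigenvector of $A^p$ for $\mu\ne0$, then $y^TA=\lambda y^T$ with $\lambda^p=\mu$. If also $\mu>0$, then $\lambda>0$.
\end{lemma}
\begin{proof}
For each inadmissible prime in the set, join by an edge two nonzero eigenvalues whose ratio has that prime as its multiplicative order. If there were $l$ edges, this multigraph on at most $l$ vertices would have a cycle. The ratios along the cycle multiply to one, which is impossible for elements of distinct prime orders.

Next, factor $A^p-\mu I=\prod_{\zeta^p=\mu}(A-\zeta I)$ over the $p$ distinct roots. The factors commute and, by admissibility, exactly one of them, $A-\lambda I$, is singular. Hence $y^TA=\lambda y^T$. If $\mu>0$, the eigenvalue $\bar\lambda$ has the same $p$th power as $\lambda$. So $\lambda$ is real, and it is positive because $p$ is odd.
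\end{proof}

Adding vectors of $\Dc$, such as repeated entries, keeps a list complete. Apply Lemma~\ref{le:period} to the first $l$ primes above $2l$. Since at most $l$ primes lie in $[2,2l]$, we obtain a complete list whose length is admissible and at most the $(2l)$th prime, which is $O(l\log l)$.

\subsection{Controller Synthesis}\label{sec:syn}

Fix a complete list $d_0,\dots,d_{p-1}$ of admissible length, with arcs $\gamma_0,\dots,\gamma_{p-1}$ from Proposition~\ref{pr:arc} on a common interval $[0,\bar\tau]$. Given $\rho\in(0,1)$, let $\Pi$ be the real spectral projector of $A$ for the eigenvalues of modulus at least $\rho$. The unknowns are symmetric $P_i,X_i,Y_i\in\R^{l\times l}$ and $L_i\in\R^{1\times l}$, for $0\le i<p$. The indices of $d_i$, $\gamma_i$, $P_i$, $L_i$ are read modulo $p$. Define $\bar d_i=A^{p-1-i}d_i$ and the polynomials
\[
\pi_i(\mu)=\sum_{j,j'=1}^{l}\big((X_i)_{jj'}+\mu\,(Y_i)_{jj'}\big)\mu^{j+j'-2},
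\]
which are linear in the unknowns. The synthesis LMIs are
\begin{subequations}\label{eq:lmi}
\begin{gather}
\begin{bmatrix}\rho^2P_{i+1}&AP_i+d_iL_i\\ \star&P_i\end{bmatrix}\succ0,\label{eq:lmiA}\\
X_i\succ0,\quad Y_i\succ0,\quad\Pi\sum_{j=0}^{p-1}\pi_j(A^p)\,\bar d_j=0,\label{eq:lmiB}
\end{gather}
\end{subequations}
for $0\le i<p$. The first provides the linear corrections and the second provides the offsets.

\begin{proposition}[Feasibility]\label{pr:feas}
If $\rho>\rho_*$, then~\eqref{eq:lmi} is feasible.
\end{proposition}
\begin{proof}
Consider the closed convex cone
\[
\Yc=\{y\in\range\Pi^T\mid y^TA^{pj}\bar d_i\ge0\ \ \forall j\ge0,\ 0\le i<p\}.
\]
It is invariant under $(A^p)^T$, whose eigenvalues on $\range\Pi^T$ have modulus at least $\rho^p>0$. We first show that $\Yc=\{0\}$.

If $\Yc$ contains a line, then $\Yc\cap(-\Yc)$ is a nonzero invariant subspace. Its complexification contains a left eigenvector $y$ of $A^p$, and $y^T\bar d_i=0$ for all $i$. If $\Yc\ne\{0\}$ contains no line, then (F2) gives a real left eigenvector $y$ of $A^p$ with positive eigenvalue and $y^T\bar d_i\ge0$ for all $i$. By Lemma~\ref{le:period}, $y^TA=\lambda y^T$ with $|\lambda|\ge\rho$ in both cases, and $\lambda>0$ in the second. Since $y^T\bar d_i=\lambda^{p-1-i}y^Td_i$, the eigenvalue $\lambda$ is blocked for the list, and hence for $\Dc$. This contradicts $\rho>\rho_*$.

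We now prove that~\eqref{eq:lmiB} is feasible. As $X_i,Y_i\succ0$ vary, the vectors $\Pi\sum_i\pi_i(A^p)\bar d_i$ form a convex subset of $\range\Pi$. Suppose that it misses the origin. By separation, there is a nonzero $y\in\range\Pi^T$ with
\[
\sum_iy^T\pi_i(A^p)\bar d_i\ge0
\]
for all $X_i,Y_i\succ0$ and, by continuity, for all $X_i,Y_i\succeq0$. Fix $i$ and $j\ge0$. By the Cayley--Hamilton theorem, there is $q\in\R^l$ with
\[
A^{pj}=q_1I+q_2A^p+\dots+q_lA^{p(l-1)}.
\]
Taking $X_i=qq^T$ and all other unknowns zero gives $\pi_i(A^p)=A^{2pj}$. Taking $Y_i=qq^T$ instead gives $\pi_i(A^p)=A^{p(2j+1)}$. Every power of $A^p$ arises in one of these two ways, so $y\in\Yc$, a contradiction.

It remains to treat~\eqref{eq:lmiA}. Since $\Yc=\{0\}$, the vectors $\Pi A^{pj}\bar d_i$ span $\range\Pi$, and those with $j<l$ suffice. Consider the periodic system
\[
\rho x_{t+1}=Ax_t+\tau_td_t
\]
with unconstrained inputs $\tau_t\in\R$. From any state and initial time, we can wait until $t$ is a multiple of $p$ and then reach $\ker\Pi$ in $pl$ steps. From there, the state decays geometrically with zero input. The cost $\sum_t(\|x_t\|^2+\tau_t^2)$ can thus be made finite. The optimal finite-horizon costs from initial time $i$ are quadratic forms that increase with the horizon and are pointwise bounded. They converge to a form $x^TS_ix$ with $S_i\succeq I$. The Riccati recursion is continuous, so in the limit
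\begin{multline*}
x^TS_ix=\min_{\tau\in\R}\big\{\|x\|^2+\tau^2\\
+\rho^{-2}(Ax+\tau d_i)^TS_{i+1}(Ax+\tau d_i)\big\},
\end{multline*}
with $S_p=S_0$. The minimizer is linear, say $\tau=C_ix$, and hence
\[
(A+d_iC_i)^TS_{i+1}(A+d_iC_i)\prec\rho^2S_i .
\]
By a Schur complement, $P_i=S_i^{-1}$ and $L_i=C_iP_i$ satisfy~\eqref{eq:lmiA}.
\end{proof}

We next turn an arbitrary solution of~\eqref{eq:lmi} into a feedback. Each $\pi_i$ has degree $2l-1$ and is positive on $[0,\infty)$. By (F3), there is $n\ge2l$ such that
\begin{equation}\label{eq:polya}
(1+\mu)^{n-2l}\pi_i(\mu)=\sum_{j=0}^{n-1}\nu_{jp+i}\,\mu^{n-1-j},\quad0\le i<p,
\end{equation}
with all coefficients $\nu_t>0$. Let $N=np$. Choose $\kappa>0$ so large that the offsets $\sigma_t=\kappa\rho^{-t}\nu_t$ satisfy $\sigma_t^2\ge L_tP_t^{-1}L_t^T$ for $0\le t<N$. By~\eqref{eq:polya},
\begin{align*}
\zeta&:=\kappa\rho^{-N}\sum_{t=0}^{N-1}\nu_tA^{N-1-t}d_t\\
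&\phantom{:}=\kappa\rho^{-N}(I+A^p)^{n-2l}\sum_{i=0}^{p-1}\pi_i(A^p)\bar d_i ,
\end{align*}
so~\eqref{eq:lmiB} gives $\zeta\in\ker\Pi$. The matrix $\bar A=A/\rho$ has spectral radius less than one on $\ker\Pi$. We can therefore define
\[
c_0=\sum_{j\ge0}\bar A^{jN}\zeta,\qquad W=\sum_{j\ge0}\bar A^jc_0c_0^T(\bar A^j)^T
\]
and, for $0\le t<N$,
\begin{equation}\label{eq:tube}
\begin{aligned}
c_{t+1}&=\rho^{-1}(Ac_t+\sigma_td_t),&\hat P_t&=P_t+W,\\
\Ec_t&=c_t+\hat P_t^{1/2}\B,&K_t&=L_t\hat P_t^{-1}.
\end{aligned}
\end{equation}
We also set $\hat P_N=\hat P_0$, $\Ec_N=\Ec_0$, and $\bar\sigma=2\max_t\sigma_t$.

\begin{lemma}[Cycle of Ellipsoids]\label{le:tube}
We have $0\in\inte\Ec_0$. There is $\eta>0$ such that, for all $0\le t<N$ and $x\in\Ec_t$, the number $\tau=\sigma_t+K_t(x-c_t)$ satisfies
\[
0\le\tau\le\bar\sigma,\qquad Ax+\tau d_t+2\eta\B\subseteq\rho\,\Ec_{t+1}.
\]
\end{lemma}
\begin{proof}
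Since $\hat P_0\succ W\succeq c_0c_0^T$, we have $c_0^T\hat P_0^{-1}c_0<1$, which is the first claim. The bounds on $\tau$ follow from
\[
|K_t(x-c_t)|^2\le L_t\hat P_t^{-1}L_t^T\le L_tP_t^{-1}L_t^T\le\sigma_t^2 .
\]
The identity $\rho^2W=AWA^T+\rho^2c_0c_0^T$ gives
\[
\begin{bmatrix}\rho^2W&AW\\ \star&W\end{bmatrix}\succeq
\begin{bmatrix}A\\I\end{bmatrix}W\begin{bmatrix}A\\I\end{bmatrix}^T\succeq0 .
\]
Adding this to~\eqref{eq:lmiA} and taking a Schur complement yields
\[
(A+d_tK_t)\hat P_t(A+d_tK_t)^T\prec\rho^2\hat P_{t+1}.
\]
Hence $\theta=\max_t\|\hat P_{t+1}^{-1/2}(A+d_tK_t)\hat P_t^{1/2}\|<\rho$. Iterating~\eqref{eq:tube} gives $c_N=\bar A^Nc_0+\zeta=c_0$, so $c_{t+1}$ is the center of $\Ec_{t+1}$ for every $t<N$. Moreover,
\[
Ax+\tau d_t-\rho c_{t+1}=(A+d_tK_t)(x-c_t)\in\theta\hat P_{t+1}^{1/2}\B .
\]
The inclusion follows with $2\eta=(\rho-\theta)\min_t\lambda_{\min}(\hat P_t)^{1/2}$.
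\end{proof}

Choose $r,R>0$ with $r\B\subseteq\Ec_0$ and $\Ec_t\subseteq R\B$ for all $t$. The Lyapunov function is
\[
V(z)=\min\{a\ge0\mid z\in a\Ec_t\text{ for some }t\}.
\]
The minimum is attained by compactness, and it can be found by solving $N$ scalar equations of degree at most two. Also,
\begin{equation}\label{eq:V}
\|z\|/R\le V(z)\le\|z\|/r .
\end{equation}
For $0<\delta\le\bar\tau$, let $\omega(\delta)$ be the supremum, over all $i$ and $0<\tau\le\delta$, of
\[
\max\big\{\|\Ac(\gamma_i(\tau))-A\|,\ \|b(\gamma_i(\tau))/\tau-d_i\|\big\}.
\]
By~\eqref{eq:arc}, $\omega(\delta)\to0$ as $\delta\to0$. We can thus fix $\bar a>0$ with
\begin{equation}\label{eq:level}
\bar a\bar\sigma\le\bar\tau,\quad\omega(\bar a\bar\sigma)(R+\bar\sigma)\le\eta,\quad\bar a\Ec_t\subseteq\Zc\ \ \forall t .
\end{equation}
On $\Rc_0=\{z\mid V(z)\le\bar a\}$, define the static feedback
\begin{equation}\label{eq:k}
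k(z)=\gamma_t\big(a\sigma_t+K_t(z-ac_t)\big),
\end{equation}
where $a=V(z)$ and $t$ is the smallest index with $z\in a\Ec_t$. We can now state the main result.

\begin{theorem}[Exact Controller Synthesis LMIs]\label{th:main}
Consider~\eqref{eq:nfl} with well-posed networks, and fix one of the classes (C1)--(C3) with its assumptions. Let $d_0,\dots,d_{p-1}$ be a complete list of admissible length; one exists with $p=O(l\log l)$. For $\rho\in(0,1)$, the following are equivalent:
\begin{itemize}
\item[(i)] the LMIs~\eqref{eq:lmi} are feasible;
\item[(ii)] some controller of the class achieves a rate smaller than~$\rho$;
\item[(iii)] $\rho>\rho_*$.
\end{itemize}
For every solution of~\eqref{eq:lmi}, the feedback~\eqref{eq:k} is well defined, belongs to the class, and has $k(0)=0$. The set $\Rc_0\subseteq\Zc$ is a forward invariant neighborhood of the origin, on which $\|z_t\|\le(R/r)\rho^t\|z_0\|$. Moreover, with $\Gamma=(1+R/\eta)/r$,
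\begin{equation}\label{eq:iss}
V\big(f(z,k(z))+w\big)\le\max\{\rho V(z),\Gamma\|w\|\}
\end{equation}
for all $z\in\Rc_0$ and all disturbances $w\in\R^l$.
\end{theorem}
\begin{proof}
We start with the claims about the feedback. By~\eqref{eq:V}, $\Rc_0$ contains $r\bar a\B$. It is the union of the convex hulls of the sets $\{0\}\cup\bar a\Ec_t$, so it lies in $\Zc$. For $z=0$, we have $k(0)=\gamma_0(0)=0$, and~\eqref{eq:iss} follows from~\eqref{eq:V}.

Let $z\in\Rc_0\setminus\{0\}$, with $a$ and $t$ as in~\eqref{eq:k}. Write $x=z/a\in\Ec_t$ and $\tau=\sigma_t+K_t(x-c_t)$. By Lemma~\ref{le:tube} and~\eqref{eq:level}, $0\le a\tau\le\bar a\bar\sigma\le\bar\tau$. Thus $k(z)=\gamma_t(a\tau)$ is defined and lies in $\Uc$. By~\eqref{eq:sys} and the definition of $\omega$,
\begin{gather*}
f(z,k(z))=a(Ax+\tau d_t+e),\\
\|e\|\le\omega(\bar a\bar\sigma)(\|x\|+\tau)\le\eta,
\end{gather*}
where $e=0$ if $\tau=0$. If $\|w\|\le\eta a$, Lemma~\ref{le:tube} gives $f(z,k(z))+w\in\rho a\,\Ec_{t+1}$, so the left side of~\eqref{eq:iss} is at most $\rho a$. In particular, $\|f(z,k(z))\|\le Ra$. If instead $\|w\|>\eta a$, this bound gives
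\[
\|f(z,k(z))+w\|\le(1+R/\eta)\|w\|,
\]
and~\eqref{eq:iss} follows from~\eqref{eq:V}.

Taking $w=0$ in~\eqref{eq:iss} proves forward invariance and, with~\eqref{eq:V}, the decay estimate. The argument of $\gamma_t$ in~\eqref{eq:k} is at most $\bar\sigma\|z\|/r$. By Proposition~\ref{pr:arc}, $k$ therefore belongs to the class.

We turn to the equivalence. A solution of~\eqref{eq:lmi} remains a solution when $\rho$ is decreased slightly, because~\eqref{eq:lmiA} is strict and $\Pi$ does not change. The feedback built for the smaller rate shows that (i) implies (ii). Proposition~\ref{pr:nec} shows that (ii) implies (iii), and Proposition~\ref{pr:feas} shows that (iii) implies (i).
\end{proof}

Thus the system is exponentially stabilizable within the class if and only if $\rho_*<1$, and $\rho_*$ is then the infimum of the achievable rates. One instance of~\eqref{eq:lmi} decides stabilizability: take any $\rho\in(0,1)$ above the moduli of the eigenvalues of $A$ in the open unit disk. By~\eqref{eq:iss}, $\Rc_0$ stays invariant under disturbances with $\|w\|\le\bar a/\Gamma$, and the rate $\rho$ survives model errors with $\|w\|\le\rho\|z\|/(\Gamma R)$.

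\begin{remark}[Relation to Linearization]
If no neuron is at a kink and $0\in\inte\Uc$, then $g$ is linear. For (C1), the condition $\rho_*<1$ is then the classical Hautus test for the linearization. That test does not decide stabilizability at kinks, which occur for bias-free ReLU networks with $u_*=0$, or under active input constraints. It is also not necessary for (C2). For example, $z^+=2z+2\tanh(u)-\tanh(2u)$ has $g=0$. Yet $b(u)=2u^3+O(u^5)$, so $\Dc=\R$ and $\rho_*=0$ for (C2).\hfill$\bullet$
\end{remark}

\subsection{Region of Attraction}\label{sec:roa}

The set $\Rc_0$ may be small, so we use it as the target of the standard backward reachability recursion~\cite{blanchini}. Since~\eqref{eq:sys} is affine in $z$ for fixed $u$, the recursion needs no relaxation and no partition of the state space. Let $\hat u_0,\hat u_1,\dots$ be dense in $\Uc$ and define
\[
\Rc_{j+1}=\Rc_j\cup\bigcup_{i=0}^{j}\{z\in\Zc\mid\Ac(\hat u_i)z+b(\hat u_i)\in\Rc_j\}.
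\]
For $z\in\Rc_{j+1}\setminus\Rc_j$, set $k(z)=\hat u_i$, where $i\le j$ is the smallest index with $f(z,\hat u_i)\in\Rc_j$. Let $\Rc_{\max}$ be the set of all $z_0\in\Zc$ for which some input sequence in $\Uc$ gives $z_t\to0$ and $z_t\in\inte\Zc$ for $t\ge1$.

\begin{theorem}[Extension of the Region of Attraction]\label{th:roa}
In the setting of Theorem~\ref{th:main}, let~\eqref{eq:lmi} be feasible. Each $\Rc_j$ is a finite union of compact convex subsets of $\Zc$ and is forward invariant under the extended feedback. There are constants $M_j$ with $\|z_t\|\le M_j\rho^t\|z_0\|$ for $z_0\in\Rc_j$. Every compact subset of $\Rc_{\max}$ lies in some $\Rc_j$. In particular, this one static feedback attracts all of $\Rc_{\max}$.
\end{theorem}
\begin{proof}
The set $\Rc_0$ is a union of $N$ compact convex sets, and affine preimages preserve closedness and convexity. This gives the structure of $\Rc_j$ by induction. The closed loop maps $\Rc_0$ into itself and $\Rc_{j+1}\setminus\Rc_j$ into $\Rc_j$, which gives invariance.

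Let $\Zc\subseteq R_\Zc\B$. A state $z_0\in\Rc_j\setminus\Rc_0$ has $\|z_0\|>r\bar a$ and reaches $\Rc_0$ within $j$ steps without leaving $\Zc$. Hence $\|z_t\|\le(R/r)R_\Zc\rho^{t-j}$ for all $t$. Since $R_\Zc\ge r\bar a$, the constant $M_j=RR_\Zc/(r^2\bar a\rho^j)$ works on all of $\Rc_j$.

Let $z_0\in\Rc_{\max}$. There are $T\ge1$ and inputs $u_0,\dots,u_{T-1}$ with $z_1,\dots,z_T\in\inte\Zc$ and $z_T\in\inte\Rc_0$. By continuity, these inclusions persist for all initial states in an open neighborhood $\mathcal O$ of $z_0$ when the inputs are replaced by fixed nearby terms of the dense sequence. Let $j$ be the largest index of these terms. Every such trajectory that starts in $\mathcal O\cap\Zc$ has $z_T\in\Rc_j$ and, by backward induction, $z_t\in\Rc_{j+T-t}$. Thus $\mathcal O\cap\Zc\subseteq\Rc_{j+T}$. Finitely many such neighborhoods cover a compact subset of $\Rc_{\max}$, and the sets $\Rc_j$ are nested.
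\end{proof}

We now compare with~\cite[Thm.~4.5]{shah}. Under its LMIs, that theorem and its proof give an exponentially stabilizing feedback with two further properties. First, $z^TP^{-1}z$ decreases strictly at nonzero states of an ellipsoid $\Zc_{ROA}=\{z\mid z^TP^{-1}z\le1\}\subseteq\Zc$. Second, the input is a block of $(I-D\Delta_c)^{-1}Cz$, where $C$ and $D$ are constant and $\Delta_c$ lies in a compact set on which $I-D\Delta_c$ is invertible.

\begin{corollary}[Comparison with the Sufficient LMIs]
Let the networks be well-posed and $\Uc=\R^m$, and suppose the hypotheses of~\cite[Thm.~4.5]{shah} hold. Then the LMIs~\eqref{eq:lmi} for (C1) are feasible for every $\rho<1$ larger than a rate achieved by the controller of~\cite{shah}. For every solution, $\Zc_{ROA}\subseteq\Rc_j$ for some finite $j$.
\end{corollary}
\begin{proof}
By the second property, that controller is $O(\|z\|)$ and so belongs to (C1). Theorem~\ref{th:main} gives feasibility. By the first property, trajectories from $\Zc_{ROA}$ lie in $\inte\Zc$ for $t\ge1$. They converge to zero, so $\Zc_{ROA}$ is a compact subset of $\Rc_{\max}$, and Theorem~\ref{th:roa} applies.
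\end{proof}

\subsection{Examples and Complexity}\label{sec:ex}

The first example shows that the improvement is strict and that discontinuous feedback cannot be avoided. Let $\Uc=\R^2$ and
\begin{equation}\label{eq:ex}
z^+=z+\begin{bmatrix}u_1\\|u_2|-|u_1|\end{bmatrix}+\Psi(u)z,
\end{equation}
where $\Psi$ is any ReLU MLP with $\Psi(0)=0$. This has the form~\eqref{eq:nfl} because $|x|=\xi(x)+\xi(-x)$ for the ReLU. Here $A=I$, and $\Dc=\{x\in\R^2\mid x_2\ge-|x_1|\}$ is nonconvex. The input rays through $(1,0)$, $(-1,0)$, and $(0,2)$ give
\[
d_0=(1,-1),\qquad d_1=(-1,-1),\qquad d_2=(0,2).
\]
These positively span $\R^2$, so $\rho_*=0$. For any $\rho\in(0,1)$ and $0<\epsilon<\rho^2$, a solution of~\eqref{eq:lmi} with $p=3$ is $X_i=Y_i=I$ and
\begin{gather*}
P_0=\epsilon^{-1}I,\quad P_1=\tfrac12(\epsilon d_0d_0^T+\epsilon^{-2}d_1d_1^T),\quad P_2=I,\\
L_0=-\tfrac12d_0^TP_0,\qquad L_1=-\tfrac12d_1^TP_1,\qquad L_2=0.
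\end{gather*}
Indeed, in the orthogonal basis $d_0,d_1$, the three matrices $I+d_iL_iP_i^{-1}$ are $\diag(0,1)$, $\diag(1,0)$, and $I$, while $P_1=\diag(\epsilon,\epsilon^{-2})$.

\begin{proposition}[No Continuous Stabilizer]
No static feedback that is continuous in a neighborhood of the origin achieves any rate $\rho<1$ for~\eqref{eq:ex}.
\end{proposition}
\begin{proof}
We use Horn's theorem~\cite{horn}. Let $\mathcal S_0\subseteq\mathcal S_1\subseteq\mathcal S_2$ be convex, with $\mathcal S_0,\mathcal S_2$ compact and $\mathcal S_1$ open in $\mathcal S_2$. Suppose a map is continuous on $\mathcal S_2$ and its $j$th iterate sends $\mathcal S_1$ into $\mathcal S_2$ for $1\le j<n$ and into $\mathcal S_0$ for $n\le j<2n$. The theorem states that the map has a fixed point in $\mathcal S_0$.

Suppose such a feedback exists, with closed-loop map $\Phi$. Take $n$ with $M\rho^n\le1/4$. For small $\delta>0$, let $\mathcal S_0=(\delta/2)\B$, $\mathcal S_1=\inte(\delta\B)$, and $\mathcal S_2=2M\delta\B$. Since $\Psi$ is Lipschitz, we may assume that $\|\Psi(u)z\|\le(|u_1|+|u_2|)/4$ for all $u$ and all $z\in\mathcal S_0$. For small $\epsilon>0$, the first $2n$ iterates of $\Phi+(0,\epsilon)$ are within $\delta/4$ of those of $\Phi$ on $\mathcal S_1$. Horn's theorem then gives $z\in\mathcal S_0$ and an input $u$ with
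\[
b(u)+\Psi(u)z=(0,-\epsilon).
\]
The first row forces $|u_1|\le|u_2|/3$. The second row is then at least $\frac34|u_2|-\frac54|u_1|\ge0$, a contradiction.
\end{proof}

Consequently, every design that returns a continuous static feedback fails on~\eqref{eq:ex}. This includes the rational controllers of~\cite{strasser24,xie} and all MLP controllers. It also includes the controller of~\cite{shah}, which is continuous because it is the unique, locally bounded solution of a continuous equation.

The second example shows that the size of~\eqref{eq:lmi} is unrelated to the time needed to contract the state. With the ReLU activation and $0<\epsilon<1$, let
\[
z^+=\begin{bmatrix}2&0\\0&3\end{bmatrix}z+\begin{bmatrix}1\\1\end{bmatrix}\xi(u)-\begin{bmatrix}1\\ \epsilon\end{bmatrix}\xi(-u),\qquad u\in\R.
\]
No eigenvalue is blocked, so~\eqref{eq:lmi} is feasible with $p=3$ for all $\epsilon$ and $\rho$. On the other hand, $y=(-\epsilon,1)$ satisfies $y^TA^{-j}b(u)\ge0$ for all $u$ when $0\le j\le\log_{3/2}(1/\epsilon)$. Up to that time, $y^TA^{-t}z_t\ge y^Tz_0$ for all inputs. If $z_0$ is a positive multiple of $y$, this gives $\|z_t\|\ge2^t\|z_0\|$ over a horizon that is unbounded as $\epsilon\to0$.

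The next result shows that the search for directions is inherently hard and that the last assumption in (C3) cannot be dropped. Part (i) is a variant of the hardness of ReLU network verification, cf.~\cite{froese}. Part (ii) adapts the reduction of Jungers and Mason~\cite{jungers} for switched systems.

\begin{proposition}[Hardness]
Consider~\eqref{eq:nfl} with rational data and ReLU networks with one hidden layer.
\begin{itemize}
\item[(i)] It is NP-hard to decide whether a controller in (C1) achieves some rate $\rho<1$, even for $l=1$.
\item[(ii)] It is undecidable whether an arbitrary controller achieves some rate $\rho<1$, even for $l=4$, $m=1$, and bounded $\Uc$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) Given positive integers $a_1,\dots,a_n$, it is NP-hard to decide whether $\sum_ia_i\varsigma_i=0$ for some $\varsigma\in\{\pm1\}^n$~\cite{garey}. Consider $z^+=z+b(u)$, with $u=(u_0,\dots,u_n)\in\R^{n+1}$ and
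\[
b(u)=|u_0|-\Big|\sum_{i=1}^na_iu_i\Big|-\sum_{i=1}^na_i\big||u_i|-|u_0|\big| .
\]
One hidden layer suffices, because $\big||x|-|y|\big|=|x+y|+|x-y|-|x|-|y|$. Here $g=b$, and $b$ takes negative values. By Theorem~\ref{th:main}, the system is stabilizable in (C1) if and only if $b$ also takes a positive value. If $\sum_ia_i\varsigma_i=0$, then $b(1,\varsigma)=1$. If there is no such $\varsigma$, write $u_i=\varsigma_i|u_i|$. Then
\[
|u_0|\le|u_0|\Big|\sum_ia_i\varsigma_i\Big|\le\Big|\sum_ia_iu_i\Big|+\sum_ia_i\big||u_i|-|u_0|\big|,
\]
so $b\le0$ everywhere.

(ii) Given integer $3\times3$ matrices $Q_0,\dots,Q_n$, it is undecidable whether some product of them is zero~\cite{paterson}. Let $Q(u)$ interpolate the values $Q(i)=Q_i$ linearly on $\Uc=[0,n]$. For $z=(x,x')\in\R^3\times\R$, consider
\[
x^+=Q(u)x,\qquad(x')^+=\operatorname{dist}(u,\{0,\dots,n\}).
\]
Both functions of $u$ are ReLU networks with one hidden layer.

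Suppose a product of length $T$ is zero. For $x\ne0$, apply the index of the rightmost factor of a shortest product that annihilates $x$. For $x=0$, apply $u=0$. The state then stays within a constant multiple of $\|z_0\|$ and vanishes after $T$ steps, so every rate is achieved.

Conversely, let a controller achieve the rate $\rho$, and let $x\in\mathbb Z^3$. Start from $(x/j,0)$ and pass to a diagonal subsequence as in Proposition~\ref{pr:nec}. The limit inputs are zeros of $b$, hence integers $i_t$, and $\|Q_{i_{t-1}}\cdots Q_{i_0}x\|\le M\rho^t\|x\|$. This integer vector is zero for large $t$. Thus some product annihilates any given integer vector. Annihilating the first basis vector, then the image of the second, and then the image of the third gives a zero product.
\end{proof}

\begin{remark}[Computational Cost and Limitations]
The LMIs~\eqref{eq:lmi} have $p$ blocks of order $2l$, $2p$ blocks of order $l$, and $l$ linear equations. In comparison, the main LMI of~\cite{shah} has order above $l^2k_\psi$, where $k_\psi$ is the number of neurons per column of $\Psi$. For (C1), and for (C2) with piecewise linear activations, Lemma~\ref{le:list} computes the directions from the weights using at most $2^{|\mathcal I|}$ polyhedral cones. In the remaining cases, we prove that a complete list exists but give no algorithm to find it. The construction of the feedback does not use completeness, so feasibility for any list in $\Dc$ is still a valid certificate. We give no bound on the number $N$ of ellipsoids or on the index $j$ in Theorem~\ref{th:roa}, and the number of pieces of $\Rc_j$ can grow quickly. Finally, our certificate concerns the given activation, whereas that of~\cite{shah} uses only its slope bounds.\hfill$\bullet$
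\end{remark}

\section{Conclusions}

We have obtained necessary and sufficient LMIs for local exponential stabilization of bilinear NFLs with well-posed networks, within each of the controller classes (C1)--(C3). The design replaces the networks by finitely many directions, applies these in turn, and uses Gram matrices of fixed order to find offsets that cancel over a period. The resulting static feedback can be designed for any rate above the optimal one, and it extends to every state that can be steered to the equilibrium through the interior of the constraint set. Open questions include bounding the complexity of the feedback, characterizing when a continuous static stabilizer exists, and treating networks that also depend on the state.

\end{document}
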